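# On the Width Threshold for Balanced Feature Learning in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Huang, Cao and Zou (2025) argued that a two-layer diffusion model learns signal and noise in the proportion $n\cdot\mathrm{SNR}^2$, where $n$ is the sample size. Their theorem concerns the existence of a stationary point and requires constant width $m$. We determine when training converges to such a point. If $m$ and $m\cdot n\cdot\mathrm{SNR}^2$ exceed a large constant, gradient descent from Gaussian initialization converges linearly to a local minimizer. At this minimizer all neurons carry the same features, and the ratio of signal learning to noise learning is $n\cdot\mathrm{SNR}^2/2$ up to a small explicit relative error. If $m\cdot n\cdot\mathrm{SNR}^2$ is below a small constant, every balanced stationary point is a strict saddle, and gradient descent almost surely converges to none of them.

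## 1 Introduction

Diffusion models (Ho et al., 2020) are trained to remove noise from data. The representations they acquire are also useful for recognition, and they behave differently from those of supervised networks (Jaini et al., 2024). This motivates asking which parts of the data the denoising objective learns.

Han et al. (2025a) studied this question on data made of a signal patch and a noise patch. They showed that a classifier learns only one of the two, depending on $n\cdot\mathrm{SNR}^2$. For a diffusion model of constant width, their main theorem gives a stationary point along the training trajectory at which the two are learned in the ratio $\Theta(n\cdot\mathrm{SNR}^2)$. The point is identified by matching orders in the stationarity equations. Convergence, stability and growing widths are not treated. We therefore ask

> *when does gradient descent converge to balanced features, and what exactly is the limit?*

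**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\circ$ for entrywise products and powers, and $\mathbf 1$ for the all-ones vector. The symbols $O,\Theta,\lesssim,\asymp$ hide constants but no logarithms. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

### 1.1 Our main results

We keep the data, network, loss and algorithm of Han et al. (2025a).

**Theorem 1.1 (Informal).** *Let $\chi=n\cdot\mathrm{SNR}^2$.*

- *For **wide networks**, $m\gg 1+1/\chi$, gradient descent converges to a local minimizer at which every neuron satisfies $\langle w,\mu_j\rangle/\langle w,\xi_i\rangle=(1+o(1))\chi/2$.*
- *For **narrow networks**, $m\ll1/\chi$, gradient descent almost surely does not converge to a balanced point with ratio $O(\chi)$.*

The first part strengthens existence to convergence, removes the upper bound on the width, and identifies the leading constant. The second part shows that the requirement $m\chi\gtrsim1$ is necessary.

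### 1.2 Related Work

**Feature learning in diffusion models.** The closest work is Han et al. (2025a), which builds on the signal-noise analysis of Cao et al. (2022). Han et al. (2025b) use a related model to study rules between features. Wu & Cao (2026) prove a transition from generalization to memorization for a softmax network on Gaussian data. Bardone et al. (2026) study a rank-one denoiser, and Li et al. (2026) study transformer denoisers. These later works use other data models or architectures and do not determine the limit considered here.

**Symmetry and reference trajectories.** Permutation symmetry has been used to study Hessians and invariant sets of two-layer networks (Arjevani & Field, 2020; Şimşek et al., 2021). In score matching, Zhang et al. (2025) and Wu & Cao (2026) compare all neurons with one moving point. We also use a reference trajectory, although its neurons stay far apart. Proving contraction after an optimal rotation is a technique from low-rank matrix recovery (Tu et al., 2016; Ma et al., 2020).

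**Avoidance of saddle points.** The passage from strict saddles to almost sure non-convergence follows Panageas & Piliouras (2017) and Lee et al. (2019).

## 2 Problem setting

**Definition 2.1 (Data distribution).** Fix orthogonal vectors $\mu_1,\mu_{-1}\in\mathbb R^d$ of common norm $\|\mu\|$. A sample has patches $x^{(1)}=\mu_y$ and $x^{(2)}=\xi$. The label $y$ is uniform on $\{\pm1\}$. Independently, $\xi\sim\mathcal N(0,\sigma_\xi^2\Pi)$, where $\Pi$ projects onto $\{\mu_1,\mu_{-1}\}^\perp$. We set $\mathrm{SNR}=\|\mu\|/(\sigma_\xi\sqrt d)$.

**Neural network function.** The matrix $W$ has rows $w_1,\dots,w_m\in\mathbb R^d$. The network acts on each patch by
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m\langle w_r,x\rangle^2w_r .$$

**Training objective and algorithm.** Each diffusion time has its own weights, so we fix one time and call its coefficients $\alpha,\beta>0$. Given $n$ independent samples, the loss is
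$$L(W)=\frac1{2n}\sum_{i=1}^n\sum_{p=1}^2\mathbb E_{\epsilon\sim\mathcal N(0,I_d)}\big\|f(W,\alpha x_i^{(p)}+\beta\epsilon)-\epsilon\big\|^2 .$$
We run $W^{k+1}=W^k-\eta\nabla L(W^k)$, where $W^0$ has independent $\mathcal N(0,\sigma_0^2)$ entries.

## 3 Main results

Fix $\delta\in(0,1)$ and put
$$\chi=n\cdot\mathrm{SNR}^2,\qquad \nu=\frac1m+\frac1{m\chi},\qquad \varepsilon_0=\sqrt{\frac{\log(2/\delta)}n}+n\sqrt{\frac{\log(2n/\delta)}d}.$$

**Condition 3.1.** The following hold for a large constant $C$ that depends only on the bounds in item 1.

1. $\|\mu\|,\alpha,\beta=\Theta(1)$.
2. $d\ge C\big(m+n^2\log(2n/\delta)\big)$.
3. $n\ge C\log(2/\delta)$.
4. $Cm^{1/6}\nu^{1/4}d^{-1/2}\le\sigma_0\le C^{-1}n^{-3/2}m^{-2}(m+\chi)^{-1}$.
5. $\eta\le C^{-1}(\sigma_0^2d)^{-2}$.

For constant $m$ and $\chi$, the condition can be met with $d$ of order $n^3$. When $\nu\le1/C$, items 1–4 follow, up to logarithms, from Condition 3.1 of Han et al. (2025a). Indeed, that condition gives $d\gtrsim\max\{n^7m^5,n^{16}m^{14}\chi^4\}$, as well as $\sigma_0^2d\gtrsim n^3m^2\chi$ and $\sigma_0\lesssim m^{-3/4}n^{-1/2}d^{-3/8}$. Item 5 replaces their learning rate bound and is not implied by it. It keeps the step below the inverse curvature at initialization.

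**Theorem 3.1 (Wide networks).** *Under Condition 3.1, suppose $m\ge C(1+1/\chi)$. With probability at least $1-\delta$, the following hold.*

1. *The iterates converge to a local minimizer $W^*$ of $L$. For a constant $C'$ and every $\tau>0$, we have $\|W^k-W^*\|\le\tau$ whenever*
$$k\ge C'\eta^{-1}n^2m^4(m+\chi)^2\log\big(2+1/(\eta\tau)\big).$$
2. *All $w_r^*$ have the same projection onto the span of the training patches. Their orthogonal components form a regular simplex centered at the origin, and $\|w_r^*\|^2=\Theta(m^{1/3}\sqrt\nu)$.*
3. *For all $r\in[m]$, $j=\pm1$ and $i\in[n]$,*
$$\frac{\langle w_r^*,\mu_j\rangle}{\langle w_r^*,\xi_i\rangle}=\frac{n\cdot\mathrm{SNR}^2}{2}\big(1+O(\sqrt\nu+\varepsilon_0)\big),$$
$$\langle w_r^*,\mu_j\rangle=\frac{\|\mu\|\,\big(1+O(\sqrt\nu+\varepsilon_0)\big)}{(2\beta^2m)^{1/3}\,\big[(1+2/\chi)(1+4/\chi^2)\big]^{1/6}} .$$

For a large constant width, item 3 gives every order relation in Theorem 3.1 of Han et al. (2025a), now for the limit of training. Our theorem also covers the widths $m=\Omega(\log(n/\delta))$ that their classification theorem requires. The two tasks can thus be compared at the same width as $n$ grows.

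For the converse, given $K\ge1$, call $W$ **$K$-balanced** if for all $r,j,i,i'$,
$$0<\langle w_r,\xi_i\rangle\le K\langle w_r,\xi_{i'}\rangle,\qquad|\langle w_r,\mu_j\rangle|\le K\chi\langle w_r,\xi_i\rangle .$$
Different neurons need not be comparable. The limit in Theorem 3.1 is $2$-balanced.

**Theorem 3.2 (Narrow networks).** *For every $K\geq1$ there is $c_K>0$ with the following property. Suppose items 1–3 of Condition 3.1 hold and $m\chi\le c_K$. With probability at least $1-\delta$ over the data, every $K$-balanced stationary point is a strict saddle. On this event, for every $\eta,\sigma_0>0$, gradient descent converges to a $K$-balanced point with probability zero.*

**Balanced feature learning has its threshold at $m\cdot n\cdot\mathrm{SNR}^2\asymp1$.** The assumptions of Han et al. (2025a) permit $m=\Theta(1)$ with $\chi\to0$. Their stationary points, whose noise inner products are positive in their proof, are $K$-balanced for a constant $K$. In that range such a point is almost surely neither an iterate nor the limit of training, although the trajectory may pass near it. Widening the network to $m\ge C(1+1/\chi)$ restores their ratio.

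## 4 Proof overview

### 4.1 Wide networks

The initial neurons are nearly orthogonal to each other and to the data. We replace them by exactly orthogonal neurons of equal norm. The resulting *reference trajectory* is described by one vector in the data span and two scalars. It passes through three stages (Lemma B.3).

**First stage.** The common component of the neurons aligns with the mean patch, while their norms barely move. The ratio $\chi/2$ comes from the inner products of this mean with the signal and noise patches.

**Second stage.** The neurons shrink and the alignment persists. The Hessian is positive definite, up to an error that is summable over time.

**Third stage.** The norms settle near an explicit value. Rotations that fix the data are flat directions of the loss, and we prove positive curvature transverse to them (Lemma B.4).

These bounds make the true trajectory contract toward the reference modulo rotations (Lemma B.6). Its limit is therefore exactly symmetric.

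### 4.2 Narrow networks

The derivative of the loss with respect to the Gram matrix of the neurons is a matrix $\Lambda$. At a stationary point that is not a strict saddle, $\Lambda\succeq0$. We evaluate $\Lambda$ on the vectors of signal and noise inner products. For a balanced point, stationarity and the Cauchy–Schwarz inequality then force $m\chi\gtrsim1$.

## 5 Conclusion

For widths above a constant, we have located the threshold for convergence to balanced features up to a constant factor, and computed the limit above it. Our results do not cover the window $c_K/\chi<m<C(1+1/\chi)$, which contains the smallest widths when $\chi\gtrsim1$. They also do not identify the limit below the threshold. Remark C.1 shows that for one neuron the imbalance there favors the signal.

## A Preliminary lemmas

Let $z$ be uniform over the $2n$ rescaled patches $(\alpha/\beta)x_i^{(p)}$. From now on $\mathbb E$ averages over $z$, and $\mathcal S$ is the span of the patches. For a function $g$ of the patch, put $(\mathcal Kg)(z)=\mathbb E_{z'}[\langle z,z'\rangle g(z')]$. Define
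$$\kappa=m\nu=1+1/\chi,\qquad s=\tfrac2m\mathcal K1,\qquad S_1=\mathbb Es,\qquad S_2=\mathbb Es^2 .$$

**Lemma A.1.** *Under items 1–3 of Condition 3.1, the following hold with probability at least $1-\delta/2$. Up to factors $1+O(\varepsilon_0)$,*
$$s=\frac{\alpha^2\|\mu\|^2}{2\beta^2m}\ \text{ on signal patches},\qquad s=\frac{\alpha^2\|\mu\|^2}{\beta^2m\chi}\ \text{ on noise patches}.\tag{A.1}$$
*Moreover:*

1. *$0<s\lesssim\nu$, $S_1\asymp\nu$, $S_1\le\sqrt{S_2}\le\frac32S_1$, and $|\frac2m\mathcal Kg|\le2s\|g\|_\infty$ pointwise.*
2. *$\|z\|^2\lesssim n\kappa$, and $\|v\|^2/(1+\chi)\lesssim\mathbb E\langle v,z\rangle^2\lesssim\kappa\|v\|^2$ for $v\in\mathcal S$.*

*Proof.* We use the standard Hoeffding and Bernstein bounds (Han et al., 2025a, Lemmas B.1 and B.2). Each class has $\frac n2(1+O(\varepsilon_0))$ samples, and for all $i$,
$$\|\xi_i\|^2=\sigma_\xi^2d\,(1+O(\varepsilon_0)),\qquad\sum_{i'\ne i}|\langle\xi_i,\xi_{i'}\rangle|=O(\varepsilon_0)\,\sigma_\xi^2d .$$
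Each signal is orthogonal to all other distinct patches. So $\frac2m\mathcal K$, as a matrix on the $n+2$ distinct patches, has diagonal (A.1) and off-diagonal absolute row sums smaller by a factor $O(\varepsilon_0)$.

This gives (A.1) and item 1, because a function taking two positive values with equal probability has $S_2\le2S_1^2$. Item 2 follows from Gershgorin's theorem, since $\mathcal K$ and $\mathbb Ezz^\top$ have the same nonzero eigenvalues. ∎

We work on this event, on which the distinct patches are linearly independent. Rescale the weights to $V=\beta^{2/3}m^{-1/6}W$, with rows $v_r$. Set
$$G=VV^\top,\qquad b=Vz,\qquad Y_r=b_r^2+G_{rr},\qquad\phi=V^\top Y .$$

**Lemma A.2.** *We have $L(W)=d+F(V)$, where $F\ge-m$ and*
$$F=\mathbb E\|\phi\|^2+4\mathbb E[b^\top G^{\circ2}b]+2\sum_{r,r'}G_{rr'}^3-4\sum_rG_{rr}\mathbb Eb_r .\tag{A.2}$$
*The gradient is $\nabla F=2\Lambda V+4\mathbb E[Rz^\top]$, where*
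$$\begin{aligned}\Lambda&=\mathbb E[YY^\top]+8G\circ\mathbb E[bb^\top]+6G^{\circ2}+\mathrm{Diag}\big(\mathbb E[2GY-4b]\big),\\ R&=b\circ(GY)+2G^{\circ2}b-\mathrm{diag}(G).\end{aligned}\tag{A.3}$$

*Proof.* The network output is $f=\sum_r(b_r+g_r)^2v_r$ with $g=V\epsilon\sim\mathcal N(0,G)$. Isserlis' formula gives
$$\mathbb E_\epsilon[(b_r+g_r)^2(b_{r'}+g_{r'})^2]=Y_rY_{r'}+4b_rb_{r'}G_{rr'}+2G_{rr'}^2,\qquad \mathbb E_\epsilon[(b_r+g_r)^2g_r]=2b_rG_{rr}.$$
This proves (A.2). Since $\|\phi\|^2=Y^\top GY$, the derivatives in $G$ and $b$ are $\Lambda$ and $4R$. The output lies in the row span of $V$, so $L\ge d-m$. ∎

Gradient descent on $L$ is gradient descent on $F$ with step $\tilde\eta=\beta^{4/3}m^{-1/3}\eta$.

## B Wide networks

Here $\nu\le1/C$ is small. No implicit constant depends on $C$, which is chosen last. The letter $c$ denotes small positive constants.

### B.1 Useful lemmas

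Let $J=\mathbf 1\mathbf 1^\top/m$. Call $V$ *symmetric* if $V=\mathbf 1w^\top+U$, where $w=\mathbb E[\rho(z)z]\in\mathcal S$, the rows of $U$ lie in $\mathcal S^\perp$, and
$$UU^\top=p(I-J)+p_1J,\qquad p>0,\quad p_1\ge0 .$$
The mean $\bar u$ of the rows of $U$ has $m\|\bar u\|^2=p_1$.

At such a state the coordinates of $b,Y,R$ do not depend on $r$. We use the same letters for their common values, so $b=\mathcal K\rho$. Put $B_l=\mathbb Eb^l$ and
$$M=m\mathbb E[\rho b]+p_1,\qquad q=(M-p)/m,\qquad D=p+q .$$
Then $G=pI+q\mathbf 1\mathbf 1^\top$ has diagonal $D$ and eigenvalues $p$ and $M$. By (A.3), $\Lambda=\gamma I+\lambda\mathbf 1\mathbf 1^\top$, and
$$\begin{aligned}\gamma&=8pB_2+6(D^2-q^2)+2M\mathbb EY-4B_1,\\ \lambda&=\mathbb EY^2+8qB_2+6q^2,\\ R&=MYb+2(D^2+(m-1)q^2)b-D .\end{aligned}\tag{B.1}$$
A gradient step preserves symmetry. It gives $U^+=(I-2\tilde\eta\Lambda)U$ and
$$\rho^+=\rho-\tilde\eta\,[2(\gamma+m\lambda)\rho+4R],\quad p^+=(1-2\tilde\eta\gamma)^2p,\quad p_1^+=(1-2\tilde\eta(\gamma+m\lambda))^2p_1 .\tag{B.2}$$

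Define
$$D_*=(2S_1S_2)^{1/6}\asymp\sqrt\nu,\qquad\theta=\frac{mD}2\rho,\qquad\theta_*=1-\frac{2(S_2+S_1s)}{D^3},$$
$$\mathcal E=\|\theta-\theta_*\|_\infty+\sqrt{p_1/p}+\nu,\qquad\iota=\nu+\sqrt\nu\,\mathcal E,\qquad\psi=\theta\,\frac{\mathbb EY}D-1 .$$
Call a symmetric state *regular* if $D\ge D_*/2$ and $\mathcal E\le3$. At regular states we repeatedly use
$$1/m\le\nu\lesssim D^2,\qquad\nu/(mD^3)\le\nu^2/D^3\lesssim\sqrt\nu .$$

**Lemma B.1.** *At a regular state,*
$$b=\frac sD\big(1+O(\mathcal E+\sqrt\nu)\big),\qquad M=\frac{2S_1}{D^2}\big(1+O(\mathcal E+\sqrt\nu)\big)+p_1,\tag{B.3}$$
$$|q|\lesssim\frac{\nu/D^2+D}m\lesssim\frac D{m\sqrt\nu}\le\sqrt\nu D,\tag{B.4}$$
$$\psi=-\frac{S_2+2S_1s}{D^3}+O(\mathcal E),\qquad\gamma=6D^2\Big(1-\frac{D_*^6}{D^6}+O(\mathcal E/\sqrt\nu)\Big),\tag{B.5}$$
$$\frac{\gamma+m\lambda}{mD^2}=1+\frac{2S_2}{D^3}+O(\iota),\qquad\frac RD=\frac{2S_1s}{D^3}-1+O(\iota).\tag{B.6}$$
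*Also $\gamma=O(\iota mD^2)$, and both $p$ and $Y$ equal $D(1+O(\sqrt\nu))$.*

*Proof.* We have $\theta=1+O(\mathcal E+\sqrt\nu)$, $b=\frac2{mD}\mathcal K\theta$ and $M=\frac2D\mathbb E[\theta b]+p_1$. Lemma A.1 gives (B.3). Since $D=(1-1/m)p+M/m\ge p/2$, we have $p_1\le2\mathcal E^2D$. This yields (B.4).

Next, $b^2/D=s^2/D^3+O(\iota)=O(\sqrt\nu)$. This proves the claim on $Y$. Substituting it in $\psi=\theta(1+B_2/D)-1$ proves the claim on $\psi$. Consequently
$$2M\mathbb EY-4B_1=4\mathbb E[b\psi]+2p_1\mathbb EY=-\frac{12S_1S_2}{D^4}+O\big(\mathcal E\nu/D+\mathcal ED^2\big).$$
Also $pB_2+q^2\lesssim\sqrt\nu D^2$. This proves the formula for $\gamma$, and hence $\gamma=O(\iota mD^2)$.

For (B.6), first note that $\lambda/D^2=1+2B_2/D+O(\nu)$. Next, $MYb/D=2S_1s/D^3+O(\iota)$, by (B.3) and $p_1|b|\lesssim\nu$. Finally, $(D^2+mq^2)|b|/D\lesssim\nu$ by (B.4). ∎

**Lemma B.2.** *At a regular state, suppose $a=\tilde\eta mD^2\le c$. Then $D^+/D$ and $p^+/p$ equal $1+O(a\iota)$. For a constant $C_0$,*
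$$\sqrt{p_1^+/p^+}\le(1-a)\sqrt{p_1/p},\qquad\mathcal E^+\le(1-a)\mathcal E+C_0a\nu .$$

*Proof.* By (B.2) and Lemma B.1, $p^+/p=1+O(a\iota)$ and
$$\tfrac{mD}2\rho^+=\theta-2a(\theta-\theta_*)+O(a\iota),\qquad\sqrt{p_1^+/p^+}=\big(1-2a+O(a\sqrt\nu)\big)\sqrt{p_1/p}.$$
Write $D=(1-1/m)p+p_1/m+\mathbb E[\rho\mathcal K\rho]$. The three terms change by $O(a\iota D)$, $O(aD/m)$ and $O(a\mathcal E\kappa/(mD)^2)$. Each of these is $O(a\iota D)$, so $D^+/D=1+O(a\iota)$.

It follows that $\theta^+-\theta_*^+=(1-2a)(\theta-\theta_*)+O(a\iota)$. Hence $\mathcal E^+\le(1-2a)\mathcal E+O(a\nu+a\sqrt\nu\,\mathcal E)$, which gives the claim for small $\nu$. ∎

### B.2 The three stages

Let $\bar V^k$ be the gradient descent trajectory from a symmetric state with
$$\rho=0,\qquad p=p_1=D_0\ge4D_*,\qquad\tilde\eta mD_0^2\le c .\tag{B.7}$$
A subscript $k$ refers to $\bar V^k$. Put $\zeta_k=\prod_{l<k}(1-a_l)$. Let $T_1$ be the first $k$ with $\zeta_k\le\nu$, and let $T_2$ be the first $k$ with $D_k\le2D_*$.

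**Lemma B.3.** *All $\bar V^k$, and all points on the segments between consecutive iterates, are regular with $0.98D_*\le D\le2D_0$. Moreover $T_1<T_2<\infty$, and*
$$\mathcal E_k\le3\zeta_k+C_0\nu,\qquad0<p_{1,k}\le\zeta_k^2p_k,\qquad\sum_{k<T_1}a_k\le\log(1/\nu)+1 .$$
*For $k\ge T_2$ we have $D_k\le3D_*$.*

*Proof.* We induct on $k$, starting from $\mathcal E_0\le2+\nu$. While the bounds on $D$ hold, Lemma B.2 gives $\mathcal E\le3$ and the stated bounds on $\mathcal E_k$ and $p_{1,k}$. The bound on the sum follows from $\zeta_k\le\exp(-\sum_{l<k}a_l)$. Since $a_k\gtrsim\tilde\eta mD_*^2$, the time $T_1$ is finite.

Up to time $T_1$, Lemma B.2 gives $D_k=D_0(1+O(\sqrt\nu\log(1/\nu)))$. From $T_1$ on we have $\mathcal E=O(\nu)$, so
$$\gamma=6D^2\big(1-D_*^6/p^6+O(\sqrt\nu)\big).$$
By (B.2), $p$ increases when $p\le0.99D_*$. When $p\ge1.01D_*$, we have $p^+\le(1-c\tilde\eta D_*^2)p$. One step changes $p$ by a factor $1+O(\sqrt\nu)$, and $D=p(1+O(\sqrt\nu))$. This closes the induction and proves the claims on $T_2$.

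A point on a segment results from a shorter step, to which Lemma B.2 also applies. ∎

### B.3 Curvature along the reference trajectory

For $\Delta\in\mathbb R^{m\times d}$, let $\Delta_\perp$ be its row-wise projection onto $\mathcal S^\perp$. Call $\Delta$ *horizontal* if $U^\top\Delta_\perp$ is a symmetric matrix. Write $\mathcal H(\Delta)=\frac12\nabla^2F[\Delta,\Delta]$ and
$$\omega=\frac{\sqrt\nu}{1+\nu\chi},\qquad\varsigma_k=C_1\nu^{1/4}mD_k^2\min\{1,\zeta_k/\nu\},$$
where $C_1$ is a large constant.

**Lemma B.4.** *At every regular state, $\|\nabla^2F\|_{\rm op}\lesssim mD^2$. At $\bar V^k$ the following hold.*

1. *If $k<T_2$, then $\mathcal H(\Delta)\ge(D_k^2-\varsigma_k)\|\Delta\|^2$ for all $\Delta$.*
2. *If $k\ge T_2$, then $\mathcal H(\Delta)\ge(\gamma_k-\varsigma_k)\|\Delta\|^2$ for all $\Delta$. For horizontal $\Delta$, we have $\mathcal H(\Delta)\ge(\gamma_k-\varsigma_k+c\omega D_k^2)\|\Delta\|^2$.*

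*Proof.* **Expansion.** Let $\Delta_r$ be the rows of $\Delta$ and $\Delta_+=\sum_r\Delta_r$. The first variations of $b$, $G$, $\mathrm{diag}(G)$, $Y$ and $\phi$ are
$$e=\Delta z,\quad H=V\Delta^\top+\Delta V^\top,\quad h=\mathrm{diag}(H),\quad y=2be+h,\quad\phi'=Y\Delta_++V^\top y .$$
The second-order term of $G$ is $\Delta\Delta^\top$. That of $\phi$ is $\sum_r[(e_r^2+\|\Delta_r\|^2)v_r+y_r\Delta_r]$. Also
$$\langle\phi,v_r\rangle=MY,\qquad\langle\phi,\Delta_r\rangle=Y\big(\tfrac2D\mathbb E[\theta e_r]+m\langle\bar u,\Delta_r\rangle\big).$$
Collecting the second-order terms in (A.2) gives the identity
$$\mathcal H(\Delta)=\gamma\|\Delta\|^2+\mathbb E\|\phi'\|^2+I_1+I_2+\sum_r\mathcal Q_r,\tag{B.8}$$
where
$$\begin{aligned}I_1&=(8qB_2+6q^2)\|\Delta_+\|^2+(4B_2+6q)\|H\|^2+16q\,\mathbb E[be]^\top H\mathbf 1+4\mathbb E[e^\top G^{\circ2}e],\\ I_2&=2m\sum_r\langle\bar u,\Delta_r\rangle\,\mathbb E[Yy_r],\\ \mathcal Q_r&=2M\mathbb E[Ye_r^2]+\tfrac8D\mathbb E[\theta e_r]\,\mathbb E[Ybe_r]+4h_r\mathbb E[\psi e_r]+16ph_r\mathbb E[be_r]+6ph_r^2 .\end{aligned}$$

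**Bounds at any regular state.** Lemmas A.1 and B.1 give
$$\mathbb Ee_r^2\lesssim\kappa\|\Delta_r\|^2,\quad h_r^2\le4D\|\Delta_r\|^2,\quad\mathbb E\|y\|^2\lesssim\nu mD\|\Delta\|^2,\quad\|G\|_{\rm op}\lesssim D/\sqrt\nu .$$
We also have $\|H\|^2\le4\|G\|_{\rm op}\|\Delta\|^2$, $\|\Delta_+\|^2\le m\|\Delta\|^2$ and
$$|16q\,\mathbb E[be]^\top H\mathbf 1|\le2B_2\|H\|^2+32mq^2\,\mathbb E\|e\|^2 .\tag{B.9}$$
For $\|\Delta\|=1$, it follows that
$$\mathbb E\|\phi'\|^2\lesssim mD^2,\qquad|I_1|\lesssim\nu mD^2,\qquad|I_2|\lesssim\sqrt{\nu p_1/p}\;mD^2,$$
$$\sum_r|\mathcal Q_r|\lesssim(\nu/D+D^2)\kappa+\sqrt{D\kappa}\lesssim\nu^{1/4}mD^2 .$$
Since $|\gamma|\lesssim\sqrt\nu\,mD^2$, this proves the operator norm bound. It also proves item 1 for $k<T_1$, because $\mathbb E\|\phi'\|^2\ge0$.

**Second stage.** Let $k\ge T_1$, so that $\mathcal E=O(\nu)$. On functions of the patch, define the bilinear form
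$$\mathcal A(g,g')=S_1\mathbb E[gg']+\mathbb E[sg]\,\mathbb Eg'+\mathbb E[sg']\,\mathbb Eg .$$
The least eigenvalue of the quadratic form $2\mathbb E[sg]\,\mathbb Eg$ is $S_1-\sqrt{S_2}\ge-S_1/2$. Hence $\mathcal A(g,g)\ge\frac12S_1\mathbb Eg^2$. Also $\mathcal A(s,s)=3S_1S_2=\frac32D_*^6$.

Insert (B.3) and (B.5) in $\mathcal Q_r$, and drop the nonnegative contribution of $p_1$. This gives
$$\mathcal Q_r\ge\frac4D\mathcal A(e_r,e_r)-\frac{4h_r}{D^3}\mathcal A(s,e_r)+6Dh_r^2-O(\sqrt\nu)\Big(\frac\nu D\mathbb Ee_r^2+Dh_r^2\Big).$$
The last term absorbs the mixed errors, which are $O(\nu)|h_r|(\mathbb Ee_r^2)^{1/2}$. Cauchy–Schwarz for $\mathcal A$ and $D\ge0.98D_*$ give
$$\frac{4|h_r\mathcal A(s,e_r)|}{D^3}\le6|h_r|\sqrt{\mathcal A(e_r,e_r)}\le3Dh_r^2+\frac3D\mathcal A(e_r,e_r).$$
Therefore $\mathcal Q_r\gtrsim\frac\nu D\mathbb Ee_r^2+Dh_r^2$.

For $I_1$ we use (B.9), the bound $G^{\circ2}\succeq(D^2-q^2)I$, and $mq^2\lesssim\nu^{3/2}/D+D^2/m$ from (B.4). If $q<0$, then $|q|\le p/m$ and $\|G\|_{\rm op}=p$. Thus
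$$I_1\ge2B_2\|H\|^2-O(\nu^{3/2}/D)\,\mathbb E\|e\|^2-O(\sqrt\nu D^2)\,1_{q<0}\|\Delta\|^2 .$$
Lemma B.3 gives $|I_2|\le\varsigma_k\|\Delta\|^2$. So for all $k\ge T_1$,
$$\mathcal H(\Delta)\ge\big(\gamma-\varsigma_k-O(\sqrt\nu D^2)\,1_{q<0}\big)\|\Delta\|^2+\mathcal P,\tag{B.10}$$
where
$$\mathcal P=\mathbb E\|\phi'\|^2+2B_2\|H\|^2+c\Big(\frac\nu D\mathbb E\|e\|^2+D\|h\|^2\Big)\ge0 .$$
For $T_1\le k<T_2$ we have $\gamma\ge5D^2$ by (B.5). This completes item 1.

**Third stage.** For $k\ge T_2$ we have $D\asymp\sqrt\nu$, $B_2\asymp\nu$ and $M\asymp1$. In particular $q>0$. By (B.10), it remains to show $\mathcal P\gtrsim\omega\nu\|\Delta\|^2$ for horizontal $\Delta$.

The component in $\mathcal S$ is controlled by Lemma A.1:
$$\|\Delta-\Delta_\perp\|^2\lesssim(1+\chi)\,\mathbb E\|e\|^2\lesssim(1+\chi)\nu^{-1/2}\mathcal P .$$

Put $H_\perp=U\Delta_\perp^\top+\Delta_\perp U^\top$. Since $\Delta w=\mathbb E[\rho e]$,
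$$\|H-H_\perp\|^2\le4m\|\Delta w\|^2\lesssim\mathbb E\|e\|^2/(mD^2)\lesssim\mathbb E\|e\|^2 .$$
Hence $\|H_\perp\|^2\lesssim\mathcal P/\nu$.

The projection of $\mathbb E\phi'$ onto $\mathcal S^\perp$ is $(\mathbb EY)\Delta_\perp^\top\mathbf 1+U^\top\mathbb Ey$. Since $\|U\|_{\rm op}^2=p$ and $\mathbb E\|y\|^2\lesssim\mathcal P/D$, we get $\|\Delta_\perp^\top\mathbf 1\|^2\lesssim\mathcal P/\nu$.

The matrix $U$ has full row rank, so horizontality implies $\Delta_\perp=ZU$ with $Z=Z^\top$. Work in an orthonormal eigenbasis of $UU^\top$ whose first vector is $\mathbf 1/\sqrt m$. The eigenvalues are $p_1$ and $p_2=\dots=p_m=p$, and $(H_\perp)_{ij}=(p_i+p_j)Z_{ij}$. Using $p_j/(p+p_j)^2\le1/(4p)$,
$$\|\Delta_\perp\|^2=\frac{\|\Delta_\perp^\top\mathbf 1\|^2}m+\sum_{i\ge2}\sum_jp_jZ_{ij}^2\le\frac{\|\Delta_\perp^\top\mathbf 1\|^2}m+\frac{\|H_\perp\|^2}{4p}\lesssim\nu^{-3/2}\mathcal P .$$
Adding the two components gives $\|\Delta\|^2\lesssim(1+\nu\chi)\nu^{-3/2}\mathcal P$, as required. ∎

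### B.4 Contraction

Set $r_0=c_0/(nm(m+\chi))$, where $c_0$ is a small constant.

**Lemma B.5.** *Within distance $10r_0$ of a regular state, $\|\nabla^3F\|_{\rm op}\le L_3$ for some $L_3\lesssim nm\kappa D^{3/2}$. Consequently $L_3r_0\lesssim c_0\omega D^2$.*

*Proof.* Let $X=z+\epsilon$ and $\Gamma=n^{1/4}\kappa^{1/2}$. Lemma A.1 gives $\|\langle u,X\rangle\|_{L^4}\lesssim\Gamma\|u\|$ for all $u$. At the regular state $|b|\lesssim\sqrt D$, and $\Gamma r_0\lesssim\sqrt D$. So throughout the neighborhood, $\|v_r\|$ and $\|\langle v_r,X\rangle\|_{L^4}$ are $O(\sqrt D)$.

Differentiate $f=\sum_r\langle v_r,X\rangle^2v_r$ along a direction of unit norm. Hölder's inequality gives the $L^2$ bounds
$$\|f\|\lesssim mD^{3/2},\qquad\|f'\|\lesssim\Gamma\sqrt mD,\qquad\|f''\|\lesssim\Gamma^2\sqrt D,\qquad\|f'''\|\lesssim\Gamma^2 .$$
Since $F=\|f\|^2-4\sum_r\|v_r\|^2\langle v_r,\mathbb Ez\rangle$ and $\kappa\le m$,
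$$|F'''|\le2\|f\|\|f'''\|+6\|f'\|\|f''\|+O(\sqrt\kappa)\lesssim nm\kappa D^{3/2}.$$
Polarization gives the operator norm bound. Finally, $L_3r_0/D^2\lesssim c_0\nu^{3/4}m/(m+\chi)\lesssim c_0\omega$. ∎

Define $\mathrm{dist}(V,V')=\min_O\|VO-V'\|$, where $O$ ranges over the orthogonal matrices that fix $\mathcal S$ pointwise. These matrices preserve $F$ and commute with gradient descent.

**Lemma B.6.** *Let $(V^k)_{k\ge l}$ be a gradient descent trajectory with $\mathrm{dist}(V^l,\bar V^l)\le r_0$. Then for all $k\ge l$,*
$$\mathrm{dist}(V^k,\bar V^k)\le3r_0\,e^{-c\tilde\eta\nu\omega(k-l)} .$$

*Proof.* Assume the bound up to time $k$. Let $\Delta=V^kO-\bar V^k$ for an optimal $O$. The first-order condition for $O$ says that $U^\top(U+\Delta_\perp)$ is symmetric, so $\Delta$ is horizontal.

Put $\hat\gamma_k=\gamma_k1_{k\ge T_2}$ and $\ell=2\tilde\eta(\hat\gamma_k-\varsigma_k)$. Write $\tilde\eta\nabla^2F(\bar V^k)=\ell I+P$. By (B.7) and Lemma B.4,
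$$|\ell|\le\tfrac14,\qquad0\preceq P\preceq\tfrac14I,\qquad\langle\Delta,P\Delta\rangle\ge c\tilde\eta\omega D_k^2\|\Delta\|^2 .$$
Since $P^2\preceq P/4$, we have $\|(1-\ell)\Delta-P\Delta\|^2\le(1-\ell)^2\|\Delta\|^2-\langle\Delta,P\Delta\rangle$.

The Taylor remainder of the gradient step is at most $3\tilde\eta L_3r_0\|\Delta\|$. By Lemma B.5 it is absorbed when $c_0$ is small. Therefore
$$\mathrm{dist}(V^{k+1},\bar V^{k+1})\le(1-2\tilde\eta\hat\gamma_k)\exp\big(4\tilde\eta\varsigma_k-c\tilde\eta\omega D_k^2\big)\,\mathrm{dist}(V^k,\bar V^k).$$
By (B.2), a product of consecutive factors $1-2\tilde\eta\hat\gamma_k$ equals $\sqrt{p_{k''}/p_{k'}}$ for some $k',k''\ge T_2$. This is at most $2$ by Lemma B.3. Since $a_k\zeta_k=\zeta_k-\zeta_{k+1}$,
$$\sum_k\tilde\eta\varsigma_k\le C_1\nu^{1/4}\big(\log(1/\nu)+2\big)\le0.1 .$$
As $2e^{0.4}<3$ and $D_k^2\gtrsim\nu$, the induction closes. ∎

### B.5 Stationary point: proof of Theorem 3.1

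**Initialization.** The singular values of a standard Gaussian $N\times N'$ matrix with $N\ge N'$ lie within $\sqrt{N'}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this with $t=\sqrt n$ to the components of $V^0$ in $\mathcal S$ and $\mathcal S^\perp$. The failure probability is at most $\delta/2$.

Obtain $\bar V^0$ by deleting the first component and replacing each singular value of the second by $\sqrt{D_0}$, where
$$D_0=\beta^{4/3}m^{-1/3}\sigma_0^2(d-n-2).$$
Items 4 and 5 of Condition 3.1 give (B.7). They also give
$$\|V^0-\bar V^0\|\le O\big(m^{-1/6}\sigma_0\sqrt{m(n+m)}\big)\le r_0 .$$
So Lemma B.6 applies to $V^k$ from time $0$.

**Convergence.** By Lemmas B.3 and B.4, $\tilde\eta\|\nabla^2F\|_{\rm op}\le1$ on every segment of the reference trajectory. We have $F(\bar V^0)=3mD_0^3$ and $F\ge-m$. The descent inequality gives
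$$\sum_k\|\bar V^{k+1}-\bar V^k\|^2\le2\tilde\eta m(3D_0^3+1)\lesssim m/\tilde\eta .$$
Hence some $l\lesssim m/(\tilde\eta r_0^2)$ has $\|\bar V^{l+1}-\bar V^l\|\le r_0$.

Apply Lemma B.6 to the shifted trajectory $(\bar V^{k+1})_{k\ge l}$. The optimal rotation between consecutive reference iterates is the identity, because $U^\top(I-2\tilde\eta\Lambda)U\succeq0$. Thus
$$\|\bar V^{k+1}-\bar V^k\|\le3r_0e^{-c\tilde\eta\nu\omega(k-l)}\qquad(k\ge l).$$
By Lemmas B.4 and B.5, $\tilde\eta\nabla F$ is $1$-Lipschitz within distance $10r_0$ of $\bar V^k$. So for $k\ge l$,
$$\|V^{k+1}-V^k\|\le\|\bar V^{k+1}-\bar V^k\|+\mathrm{dist}(V^k,\bar V^k)\le6r_0e^{-c\tilde\eta\nu\omega(k-l)} .\tag{B.11}$$
Both sequences therefore converge, and their limits satisfy $\mathrm{dist}(V^*,\bar V^*)=0$.

We have $\nu\omega\gtrsim m^{-1/2}(m+\chi)^{-1}$. Summing (B.11) and undoing the rescaling gives $\|W^k-W^*\|\lesssim\eta^{-1}e^{-c\tilde\eta\nu\omega(k-l)}$. Together with the bound on $l$, this proves the iteration count.

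**Local minimality.** A point $V$ within $r_0/2$ of $\bar V^*$ is within $r_0$ of $\bar V^{l'}$ for some $l'\ge l$. By Lemma B.6, gradient descent from $V$ approaches $\bar V^*$ in $\mathrm{dist}$. As in (B.11), its steps have length at most $6r_0$. After rotation they stay in the region where $\tilde\eta\nabla F$ is $1$-Lipschitz, so $F$ never increases. Hence $F(V)\ge F(\bar V^*)$. By rotation invariance, $V^*$ is also a local minimizer.

**The limit.** The state $\bar V^*$ is regular, with $p_1=0$ and $\mathcal E\le C_0\nu$. The identity $UU^\top=p(I-J)$ is the simplex claim. Stationarity and (B.2) force $\gamma=0$. Now (B.5) and (B.3) give
$$D=D_*\big(1+O(\sqrt\nu)\big),\qquad b=\frac s{D_*}\big(1+O(\sqrt\nu)\big).$$
By (A.1),
$$D_*^6=\frac{(\alpha\|\mu\|/\beta)^6}{16m^3}(1+2/\chi)(1+4/\chi^2)\big(1+O(\varepsilon_0)\big).$$
For a patch $x$ we have $b=\alpha\beta^{-1/3}m^{-1/6}\langle w_r^*,x\rangle$, and $D=\beta^{4/3}m^{-1/3}\|w_r^*\|^2$. Substituting (A.1) proves items 2 and 3. ∎

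## C Narrow networks

Implicit constants in this section may depend on $K$. Put $\vartheta=\sqrt{m\chi}\le\sqrt{c_K}$. The symbols $b,Y,R$ denote vectors again.

### C.1 Balanced stationary points are strict saddles

Suppose that $V$ is $K$-balanced and stationary, with $\nabla^2F(V)\succeq0$. We derive a contradiction for small $\vartheta$.

**Consequences of stationarity.** Since $d>m+n+2$, some unit vector $u$ is orthogonal to $\mathcal S$ and to all neurons. For $x\in\mathbb R^m$,
$$F(V+txu^\top)=F(V)+t^2x^\top\Lambda x+O(t^4).$$
Hence $\Lambda\succeq0$.

Write $D_r=G_{rr}$, $\bar v=\sum_rD_rv_r$, $T=\sum_rv_r^{\otimes3}$ and $A(z)=\sum_rb_r(z)v_rv_r^\top$. The first three terms of (A.2) are
$$Q_1=\mathbb E\|\phi\|^2,\qquad Q_2=4\mathbb E\|A(z)\|^2,\qquad Q_3=2\|T\|^2 .$$
Their sum $Q$ has degree six in $V$, and the last term has degree three. Stationarity under scaling gives $Q=2\sum_rD_r\mathbb Eb_r=-F\le m$. By (A.3),
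$$\langle\Lambda,G\rangle=Q_1+2Q_2+3Q_3+2\langle\bar v,\mathbb E\phi\rangle-2Q=Q_3+\|\bar v\|^2-\mathbb E\|\phi-\bar v\|^2 .\tag{C.1}$$

Define
$$z_1=\frac\alpha\beta\mu_1,\quad z_0=\frac\alpha{\beta n}\sum_i\xi_i,\quad a=Vz_1,\quad g=Vz_0,\quad A=A(z_1),\quad\kappa_1=\mathbb E\langle z,z_1\rangle\asymp1 .$$
The vector $z_1$ is orthogonal to all other distinct patches. So the equation $(\nabla F)z_1=0$ reads
$$2\kappa_1D_r=(\Lambda a)_r+2\kappa_1a_r\langle v_r,\phi(z_1)\rangle+4\kappa_1v_r^\top Av_r .\tag{C.2}$$
Put $\varphi=Y^\top a$ and $y=2\mathbb E\phi-4\mathbb Ez+2\kappa_1\phi(z_1)$. Expanding $\Lambda$ in (C.2) gives
$$2\kappa_1D_r=\mathbb E[Y_r\varphi]+8\mathbb E[b_r\,v_r^\top Az]+(6+4\kappa_1)v_r^\top Av_r+a_r\langle v_r,y\rangle .\tag{C.3}$$

**Consequences of balance.** We have $g_r>0$, $|a_r|\lesssim\chi g_r$, $|b_r(z)|\lesssim g_r$ and $\mathbb Eb_r\asymp g_r$. Thus
$$0<N:=\sum_rD_rg_r\asymp Q\le m .$$
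Jensen's inequality over the noise patches gives $g^\top G^{\circ2}g\le Q_2/2\lesssim N$. The entries of $G^{\circ2}$ are nonnegative, so
$$\|A\|^2=a^\top G^{\circ2}a\lesssim\chi^2N .$$
By Lemma A.1, $\|z_0\|^2$, $\|\mathbb Ez\|^2$ and $\|\mathbb Ezz^\top\|_{\rm op}$ are $O(1/\chi)$. Since $Y_r\ge0$,
$$|\varphi|\lesssim\chi Y^\top g=\chi\langle\phi,z_0\rangle\lesssim\sqrt\chi\,\|\phi\| .$$
The patch $z_1$ has probability of constant order, and $N\lesssim m\le1/\chi$. We conclude that
$$\mathbb E\varphi^2+\mathbb E\|Az\|^2\lesssim\chi N\lesssim\vartheta^2,\qquad\|\phi(z_1)\|^2\lesssim N,\qquad\|y\|\lesssim\chi^{-1/2}.$$

**Bounding $\langle\Lambda,G\rangle$.** Inserting these estimates in (C.3) gives
$$D_r\lesssim\vartheta\big(g_r^2+g_r\sqrt{D_r}+D_r\big).$$
For small $\vartheta$ this implies $D_r\lesssim\vartheta g_r^2$. Therefore
$$Q_3\le2\sum_{r,r'}\sqrt{D_rD_{r'}}\,G_{rr'}^2\lesssim\vartheta\,g^\top G^{\circ2}g\lesssim\vartheta N .$$
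Next multiply (C.3) by $v_r$ and sum over $r$:
$$2\kappa_1\bar v=\mathbb E[\varphi\phi]+8\mathbb E[A(z)Az]+(6+4\kappa_1)\sum_r(v_r^\top Av_r)v_r+Ay .$$
The sum on the right is a contraction of $T$ with $A$, so its norm is at most $\|T\|\|A\|$. By Cauchy–Schwarz, each of the four terms is $O(\vartheta\sqrt N)$. Thus (C.1) gives $\langle\Lambda,G\rangle\lesssim\vartheta N$. Since $V^\top\Lambda V\succeq0$ has trace $\langle\Lambda,G\rangle$,
$$g^\top\Lambda g\le\|z_0\|^2\langle\Lambda,G\rangle\lesssim\vartheta N/\chi .\tag{C.4}$$

**The contradiction.** Sum (C.2) against $g_r$, and then against $a_r$:
$$g^\top\Lambda a=2\kappa_1N-2\kappa_1z_0^\top A\phi(z_1)-4\kappa_1g^\top G^{\circ2}a=2\kappa_1N-O(\sqrt\chi N)\gtrsim N,$$
$$a^\top\Lambda a=2\kappa_1\sum_rD_ra_r-2\kappa_1z_1^\top A\phi(z_1)-4\kappa_1\|A\|^2\lesssim\chi N .$$
Cauchy–Schwarz for $\Lambda$ and (C.4) now give
$$N^2\lesssim(g^\top\Lambda a)^2\le(g^\top\Lambda g)(a^\top\Lambda a)\lesssim\vartheta N^2 .$$
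This is impossible when $c_K$ is small. The first claim of Theorem 3.2 follows.

### C.2 Strict saddles are avoided

We give the standard argument in a form that needs no bound on the step size. Let $\Psi(V)=V-\tilde\eta\nabla F(V)$. Its Jacobian determinant is a polynomial that equals $1$ at the origin. So $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null.

At a strict saddle, the Jacobian $\mathcal J$ of $\Psi$ is symmetric and has an eigenvalue above $1$. Let $P_+$ project onto the eigenspaces whose eigenvalues have modulus above $1$, and let $P_-=I-P_+$. Choose $t>0$ such that these moduli are at least $1+5t$. Take an open ball around the saddle on which $\Psi-\mathcal J$ is $t$-Lipschitz.

Suppose two orbits stay in this ball forever, and their difference satisfies $\|P_+\Delta\|>\|P_-\Delta\|$. The next difference $\Delta'$ then satisfies
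$$\|P_+\Delta'\|\ge(1+3t)\|P_+\Delta\|,\qquad\|P_-\Delta'\|\le(1+2t)\|P_+\Delta\| .$$
So the inequality persists and the difference grows without bound, which is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over the range of $P_-$. This is a null set.

Countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually stays in one of them, so its initial point lies in a countable union of null sets. Every limit of gradient descent is stationary, and $W^0$ has a density. This proves Theorem 3.2. ∎

**Remark C.1 (One neuron).** Let $m=1$ and let $\chi$ be arbitrary. Consider a nonzero stationary point that is not a strict saddle, and write $D=\|v_1\|^2$. Equations (C.1) and (C.2) do not use balance. They give
$$0\le\Lambda=3D^2-\mathbb Eb^4,\qquad a\Big(\frac\Lambda{2\kappa_1D}+a^2+3D\Big)=1 .$$
Since $2D^3=Q_3\le1$, we get $a\asymp1$ and $\mathbb Eb^4\le3$. The same argument applies to $\mu_{-1}$. Hence $\langle w,\mu_j\rangle=\Theta(1)$ and $\frac1n\sum_i\langle w,\xi_i\rangle^4=O(1)$, however small the SNR is.
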